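# LOCATING THE SINGULARITIES OF A SIGNAL AT THE OPTIMAL RATE WHEN THE NOISE LAW IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A signal is sampled at $n$ equidistant points with independent, identically distributed errors. It is the sum of a Lipschitz function and finitely many well separated terms $d_k(x-t_k)_\pm^{p_k}$, $0\le p_k<1$. We construct an algorithm that uses only the data and locates each $t_k$ as accurately, up to a constant factor, as is possible when the error density and the exponents are known. The Hellinger modulus of the density must satisfy a growth condition and a tail condition, but no symmetry, unimodality, continuity or moments are required. Lipschitz regularity is the limit of this result: if the regular part has Hölder smoothness $\beta\in(1,2]$ and $0<p<1$, then not knowing the density costs a power of $n$ in the worst case.

## 1. INTRODUCTION

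Jumps and cusps often carry the most useful information in a measured signal. In tomography, for instance, the edges of an object produce square root singularities of its Radon transform. With this application in mind, Katsevich and Ramm [13] considered a function with bounded derivative plus finitely many terms $d(x-t)_\pm^p$, where

$$y_+^p=\begin{cases}y^p,&y>0,\\0,&y\le0,\end{cases}\qquad y_-^p=(-y)_+^p.\tag{1.1}$$

For a known exponent $0\le p\le\frac12$, their Theorems 1 and 2 show that a kernel algorithm is consistent. The probabilities of missing a singularity, and of misplacing it by more than a fixed amount, tend to zero with the sampling step. They computed these probabilities from the Gaussian law and ran their experiments with uniform errors.

These two laws permit very different accuracies. With $n$ observations and $p=\frac12$, the best order is $(n\log n)^{-1/2}$ for the first and $n^{-3/4}$ for the second (see §4). Our main result is that one need not know the law to obtain the accuracy it permits. A single algorithm finds the number, types, exponents and coefficients of the singularities. For every error density satisfying the growth and tail conditions (2.3) and (2.4), it locates them at the minimax rate for that density, with no logarithmic loss. We also prove that such a guarantee is impossible when the regular part has Hölder smoothness $\beta\in(1,2]$ and $0<p<1$. The algorithm uses exhaustive search, and we make no claim about its speed.

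The Gaussian rates and their change of form at $p=\frac12$ are known in closely related models. See [15] for jumps, [18, 20] for cusps, [8, 17] for indirect observations, and [7, 10] for parametric signals. Irregular errors are known to allow faster estimation of a location parameter [10] and of a regression function [3, 9, 12]. The adaptive results of [3, 9, 12] rely on a structured family of densities or on an endpoint of the support. For a location parameter, the Hellinger rate is attainable, exactly or up to logarithms, under unknown symmetric log-concave noise [6, 19], but not under unknown symmetric unimodal noise [6]. See also [5] for linear regression and [21] for smooth error laws. What is new here is adaptation without any shape restriction, and the identification of the smoothness at which it stops.

Several tools are borrowed. Our selection rule is a weighted variant of the tests and $\rho$-estimators of Baraud, Birgé and Sart [1–3], with the test function of [2]. Local counting of nets and two-point bounds go back to Le Cam [16]. Learning the noise from part of the sample appears in [4], and coding a function by its increments in [14]. Random signs are a standard device for lower bounds [11], and hidden steps in a density are used in [6].

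The model and the algorithm are given in §2. In §3 we prove the detection and localization theorems and the matching lower bound. Particular noise laws are treated in §4, and smoother signals in §5. The Appendix contains the proofs of the lemmas.

## 2. FINDING SINGULARITIES WITHOUT KNOWING THE NOISE LAW

The data are

$$u_i=s(x_i)+\xi_i,\qquad x_i=i/n,\quad 1\le i\le n,\tag{2.1}$$

where the $\xi_i$ are independent with density $f$, and

$$s(x)=g(x)+\sum_{k=1}^N d_k(x-t_k)_\pm^{p_k},\qquad 0\le x\le1,\quad N\ge0.\tag{2.2}$$

Each term has its own sign $\pm$, called its type. Jumps ($p_k=0$) are always written with "+". For $C\ge3$, the class $\mathcal S(C)$ consists of the signals for which

- $|g(x)|\le C$ and $|g(x)-g(x')|\le C|x-x'|$;
- $1/C\le|d_k|\le C$ and $p_k\in\{0\}\cup[1/C,1-1/C]$;
- the points $0,t_1,\dots,t_N,1$ increase with gaps at least $1/C$.

Put $\varphi=\sqrt f$, $w(y)=e^{-|y|}$ and $S_\theta a=a(\cdot-\theta)$. Write $\|a\|^2=\int a^2$ and $\|a\|_w^2=\int a^2w$. We shall often use the inequality $\|S_\theta a\|_w^2\le e^{|\theta|}\|a\|_w^2$. The Hellinger modulus of the noise is

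$$H(\theta)=\sup_{|\tau|\le|\theta|}\|S_\tau\varphi-\varphi\|^2.$$

For $A\ge1$ and $0<\kappa\le1$, the class $\mathcal F(A,\kappa)$ consists of the densities with

$$H(\lambda\theta)\le A\lambda^\kappa H(\theta)\qquad(0<\lambda,\theta\le1),\tag{2.3}$$

$$\int_{-A}^Af\ge\tfrac34,\qquad H(\theta)\le A\|S_\theta\varphi-\varphi\|_w^2\quad(|\theta|\le1).\tag{2.4}$$

The growth condition (2.3) says that $H$ increases at least like some power. The tail condition (2.4) says that the information about a small shift does not escape to infinity. Examples are given in §4.

Define the bandwidth $b_n$ by

$$nb_nH(b_n)=1.\tag{2.5}$$

For a given exponent $p$, put

$$\Delta_\delta(y)=y_+^p-(y-\delta)_+^p,\qquad J_n(\delta)=n\int_0^{b_n}H(\Delta_\delta(y))\,dy,\tag{2.6}$$

and let $\delta_n=\delta_n(p)$ be the smallest positive root of $J_n(\delta)=1$. This will be the optimal accuracy.

The algorithm exploits two consequences of (2.5). First, a window of length $b_n$ tolerates a squared Hellinger error $H(b_n)$ per observation, so $g$ may be treated as constant there. Second, both $g$ and $f$ can be described to this precision with $O(1/b_n)$ bits. The whole sample therefore determines a translate of $f$ with squared error $O(1/(nb_n))=O(H(b_n))$, which is just what one window tolerates.

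**Selection rule.** Suppose we are given a set $I$ of indices and a finite family of arrays $a=(a_i)_{i\in I}$ of nonnegative functions in $L^2(\mathbb R)$, with penalties $\ell(a)\ge0$. With $0/0=0$, put

$$U(a,a')=\frac1{16}\sum_{i\in I}\left\{w(u_i)\frac{a_i'(u_i)-a_i(u_i)}{a_i'(u_i)+a_i(u_i)}-\frac14\int(a_i'^2-a_i^2)w\right\}.$$

The selected array $\hat a$ minimizes

$$\Upsilon(a)=\ell(a)+\max_{a'}\{U(a,a')-\ell(a')\}.\tag{2.7}$$

All ties and choices below are resolved by a fixed ordering.

**Templates.** Let $\Lambda=\lceil\sqrt{\log n}\rceil$. A template is a function $v(x)=\nu+d(x-t)_\pm^p$ on $[0,1]$, together with its parameters, where

$$|\nu|\le\Lambda,\quad 1/\Lambda\le|d|\le\Lambda,\quad 0\le t\le1,\quad p\in\{0\}\cup[1/\Lambda,1-1/\Lambda].$$

Let $V$ be the set of templates whose four parameters are multiples of $n^{-\Lambda}$.

**Step functions.** Let $G_m$ be the set of functions on $(0,1]$ equal to $k_j/q$ on $((j-1)/m,j/m]$, where $q,k_1,\dots,k_m$ are integers and

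$$1\le q\le m^2,\qquad|k_1|\le mq,\qquad\sum_{j<m}|k_{j+1}-k_j|\le4m.$$

Let $\Sigma_m$ be the set of sums of one member of $G_m$ and at most $\Lambda$ members of $V$. Put $m_l=\lceil m/(1+l^2)\rceil$. Let $\Phi_m$ be the set of functions $\phi\ge0$ with $\|\phi\|\le1$ such that, for each integer $l$, the restriction of $\phi(l+\cdot)$ to $(0,1]$ belongs to $G_{m_l}$ if $|l|\le m^{1/4}$ and vanishes otherwise.

**Algorithm.**

1. Apply (2.7) to the observations with odd $i$ and the arrays $(S_{\tilde s(x_i)}\phi)_i$, where $1\le m\le n$, $\phi\in\Phi_m$ and $\tilde s\in\Sigma_m$. Use the penalty $\log(n|\Phi_m||\Sigma_m|)$. Translate the selected $\phi$ so that the measure $\phi^2dy$ has median zero, and call the result $\hat\varphi$. (If $\phi=0$, put $\hat\varphi=0$.)

2. Put $\hat H(\theta)=\|S_{\min(|\theta|,1)}\hat\varphi-\hat\varphi\|_w^2$. Let $b$ be the smallest of the numbers $1/n,2/n,\dots,1$ with $nb\hat H(b)\ge1$. If there is none, put $b=1$.

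3. For each window $W_j=[(j-3)b,(j+3)b]\subset[0,1]$, let $I_j$ be the set of even $i$ with $x_i\in W_j$, and put
$$\hat\rho(v,v')=\sum_{i\in I_j}\hat H\big(v(x_i)-v'(x_i)\big)\,\mathbf 1\{|v(x_i)-v'(x_i)|\ge b\}.$$
Choose a maximal subset $V_j\subset V$ whose distinct members satisfy $\hat\rho>1$. Apply (2.7) with zero penalty to the arrays $(S_{v(x_i)}\hat\varphi)_{i\in I_j}$, $v\in V_j$. Call the selected template $\hat v_j$.

4. Call $\hat v_j$ central if its singular point is within $b$ of $jb$. Go through the central templates in order of $j$, keeping each one unless its singular point is within $b$ of that of a template already kept. Report the number $\hat N$ of templates kept, their types, and their parameters $\hat t_k,\hat p_k,\hat d_k$, from left to right.

None of $f,A,\kappa,C,N$ or the exponents enters the algorithm.

## 3. DETECTION AND LOCALIZATION PROPERTIES OF THE ALGORITHM

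Throughout this section and the Appendix, $s\in\mathcal S(C)$, $f\in\mathcal F(A,\kappa)$ and $n\ge n_0(A,\kappa,C)$. The letters $c,K$ denote positive constants that depend only on $A,\kappa,C$ and may change at each occurrence. The symbols $O$, $o$ and $\asymp$ are uniform in the same sense.

We begin with the deterministic quantities.

**Lemma 1.** (a) *The function $\sqrt H$ is continuous, nondecreasing and subadditive on $[0,\infty)$. Moreover, $H\le2$, $H(1)\ge c$, and for all real $\theta$ and $M\ge1$,*
$$H(M\theta)\le4M^2H(\theta),\qquad\|S_\theta\varphi-\varphi\|_w^2\ge cH(\theta).$$
*Also $cn^{-1/(1+\kappa)}\le b_n\le Kn^{-1/3}$.*

(b) *Let $p\in\{0\}\cup[1/C,1-1/C]$. For $0<\lambda\le1$ and $0<\delta\le b_n$,*
$$J_n(\lambda\delta)\le K\lambda^{\kappa/2}J_n(\delta).$$
*One has $\delta_n(0)=1/(nH(1))$, and $\delta_n(p)\le Kb_n^{2-p}$ for $p>0$. In both cases $\delta_n\le n^{-c}b_n$.*

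(c) *For the same $p$, let $y_i$ run over a translate of $(2/n)\mathbb Z$, and let $L\asymp b_n$ and $0<\delta\le\min(L,b_n)/2$. Then*
$$cJ_n(\delta)-2H(\delta^p)\le\sum_{0<y_i\le L}H(\Delta_\delta(y_i))\le KJ_n(\delta)+2H(\delta^p).$$

The next lemma serves both stages of the algorithm. For an array $a$, put
$$D(a)=\sum_{i\in I}\|a_i-S_{s(x_i)}\varphi\|_w^2.$$

**Lemma 2.** *For any nonrandom finite family and any member $a^0$ of it, the rule (2.7) satisfies*
$$E\,e^{D(\hat a)/1024}\le e^{\ell(a^0)+D(a^0)}\sum_ae^{-\ell(a)-D(a)/512}.$$

Write $X\approx Y$ if $cY-KH(b_n)\le X\le KY+KH(b_n)$.

**Lemma 3.** *With probability at least $1-e^{-1/b_n}$, the odd observations are such that $b\asymp b_n$, $\hat H(\theta)\approx H(\theta)$ for all $\theta$, and, for some $\mu$ with $|\mu|\le A$,*
$$\|S_\theta\hat\varphi-S_{s(x_i)}\varphi\|_w^2\approx H(\theta+\mu-s(x_i))\qquad(|\theta|\le2\Lambda,\ 1\le i\le n).$$

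We record two properties of $V$. First, $\log|V|\le K\log^{3/2}n$. Second, a template with $|\nu|\le K$ and with $d,p$ as in $\mathcal S(C)$ is within $1/n$ of a member of $V$ at all the points $x_i$. To see this, round its parameters down. The error is $O(n^{-\Lambda/C})$, because for $p=0$ the rounding does not change the set $\{i:x_i>t\}$.

Now fix odd observations as in Lemma 3, and a window $W_j$. Let $t_k$ be a singular point of $s$ nearest to $jb$. Define
$$v_0(x)=\nu_0+d_0(x-t_0)_\pm^{p_0}$$
to be the $k$th singular term plus the constant that makes $v_0(jb)=s(jb)-\mu$. If $N=0$, use $d_0=t_0=1$ and $p_0=0$. This artificial singular point is at least $3b$ from $jb$.

All other singular points are at least $1/(3C)$ from $W_j$. Hence $|s-\mu-v_0|\le Kb$ on $W_j$. Put
$$\rho(v,v')=\sum_{i\in I_j}H\big(v(x_i)-v'(x_i)\big).$$
By Lemma 1, $\sqrt\rho$ satisfies the triangle inequality. Since $|I_j|H(b_n)\le K$, Lemma 3 gives

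$$c\rho-K\le\hat\rho\le K\rho,\qquad c\rho(v,v_0)-K\le D(v)\le K\rho(v,v_0)+K,\tag{3.1}$$

where $D(v)$ refers to the array in Step 3. The upper bound for $\hat\rho$ has no additive constant because $H(b_n)\le KH(\theta)$ when $|\theta|\ge b$.

It follows that distinct members of $V_j$ satisfy $\rho\ge c$. By maximality, some member has $D(v)\le K$. The even observations are independent of the odd ones, so Lemma 2 yields, conditionally,

$$E\,e^{c\rho(\hat v_j,v_0)}\le K\sum_{v\in V_j}e^{-c\rho(v,v_0)}.\tag{3.2}$$

The last lemma translates closeness in $\rho$ into closeness of parameters.

**Lemma 4.** *Let $1\le R\le\log^2n$, and let $v=\nu+d(x-t)_\pm^p$ be a template with $\rho(v,v_0)\le R$.*

(a) *If $t$ or $t_0$ is within $2b$ of $jb$, then $|t-t_0|\le b/\log n$.*

(b) *If $|t_0-jb|\le2b$, then $v$ and $v_0$ have the same type, and*
$$|t-t_0|\le KR^K\delta_n(p_0),\qquad|p-p_0|+\frac{|d-d_0|}{\log n}\le KR^Kb_n^{1-p_0}.$$
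*In this case at most $KR^K$ members $v$ of $V_j$ satisfy $\rho(v,v_0)\le R$.*

**Theorem 1.** *Let $s\in\mathcal S(C)$, $f\in\mathcal F(A,\kappa)$ and $n\ge n_0$. With probability at least $1-e^{-c\log^2n}$, one has $\hat N=N$, all types are correct, and $|\hat t_k-t_k|\le Kb_n/\log n$ for all $k$.*

*Proof.* The right side of (3.2) is at most $\exp(K\log^{3/2}n)$, and there are at most $n$ windows. By Markov's inequality and Lemma 3, with probability at least $1-e^{-c\log^2n}$ the conclusions of Lemma 3 hold and

$$\rho(\hat v_j,v_0)\le\log^2n\quad\text{in every window.}\tag{3.3}$$

Work on this event. If $\hat v_j$ is central, Lemma 4(a) puts its singular point within $b/\log n$ of $t_0$. Thus $|t_0-jb|\le2b$, the point $t_0$ is a true singular point, and the type is correct by Lemma 4(b).

Conversely, each $t_k$ has a window with $|t_k-jb|\le b/2$. The template selected there is central by Lemma 4(a). The estimates belonging to one $t_k$ are within $2b/\log n$ of each other, and those belonging to different singularities are more than $1/(2C)$ apart. Step 4 therefore keeps exactly one for each $k$. ∎

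**Theorem 2.** *Under the assumptions of Theorem 1, for every $M\ge1$ the following holds with probability at least $1-Ke^{-cM^c}-e^{-c\log^2n}$. One has $\hat N=N$ and, for all $k$,*
$$|\hat t_k-t_k|\le M\delta_n(p_k),\qquad|\hat p_k-p_k|+\frac{|\hat d_k-d_k|}{\log n}\le Mb_n^{1-p_k}.$$

*Proof.* On the event used in Theorem 1, every reported template comes from a window whose center is within $2b$ of a true singular point. Given the odd observations, these windows are fixed, and there are at most $5C$ of them. In each, Lemma 4(b) bounds the right side of (3.2) by
$$K\sum_{R=1}^\infty R^Ke^{-c(R-1)}+K|V|e^{-c\log^2n}\le K.$$
Thus $\rho(\hat v_j,v_0)\le R$ in all these windows, except with probability $Ke^{-cR}$.

Choose $R$ so that the factor $KR^K$ in Lemma 4(b) equals $M$. If $R\ge1$, use (3.3) and apply that lemma with $\min(R,\log^2n)$. If $R<1$, then $M$ is bounded and the claim follows by increasing $K$. ∎

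We next check that knowledge of the noise would not improve this order. We use the two-point method in the following form. If the data laws for singular points $t$ and $t+\delta$ are within $\frac13$ in total variation, then under one of them any estimator errs by at least $\delta/2$ with probability at least $\frac13$. For product laws with factors $q_i,q_i'$,
$$\mathrm{TV}^2\le\Big\|\sqrt{\textstyle\prod q_i}-\sqrt{\textstyle\prod q_i'}\Big\|^2\le\sum_i\|\sqrt{q_i}-\sqrt{q_i'}\|^2.$$

**Theorem 3.** *Let $f\in\mathcal F(A,\kappa)$, $p\in\{0\}\cup[1/C,1-1/C]$ and $n\ge n_0$. For every estimator $\tilde t$, which may depend on $f$ and $p$, there is a signal $g(x)+(x-t)_+^p$ in $\mathcal S(C)$ for which*
$$P\{|\tilde t-t|\ge c\delta_n(p)\}\ge\tfrac13.$$

*Proof.* Fix a smooth function $0\le\chi\le1$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $\delta\le r/4$, put

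$$s_0(x)=(x-t)_+^p,\quad s_1(x)=g(x)+(x-t-\delta)_+^p,\quad g(x)=\chi\Big(\frac{x-t}r\Big)\Delta_\delta(x-t).\tag{3.4}$$

Then $g=0$ if $p=0$, and in every case

$$0\le s_0-s_1\le\Delta_\delta(x-t)\mathbf 1\{t<x<t+r\},\qquad|g^{(l)}|\le K\delta r^{p-1-l}\quad(l=0,1,2).\tag{3.5}$$

Take $r=b_n$ and $\delta=\lambda\delta_n$. For a small constant $\lambda$, both signals belong to $\mathcal S(C)$ by Lemma 1(b). The average of $\sum_iH(s_0(x_i)-s_1(x_i))$ over $t\in[\frac12,\frac12+\frac1n]$ is at most $J_n(\delta)\le K\lambda^{\kappa/2}$. For small $\lambda$, the sum is therefore at most $\frac19$ for some $t$. ∎

## 4. PARTICULAR NOISE LAWS

In this section the constants may depend on the noise law. Suppose that, for some $0<\alpha\le2$ and all small $|\theta|$,

$$c|\theta|^\alpha\le\|S_\theta\varphi-\varphi\|_w^2\le\|S_\theta\varphi-\varphi\|^2\le K|\theta|^\alpha.\tag{4.1}$$

Both norms are continuous and positive for $\theta\ne0$. Hence $f\in\mathcal F(A,\min(\alpha,1))$ for some $A$. This covers the following laws.

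- **Finite Fisher information**, with $\alpha=2$. Here $(S_\theta\varphi-\varphi)/\theta\to-\varphi'\ne0$ in $L^2$. Examples are the Gaussian, Laplace and Cauchy laws.
- **Bounded variation with at least one jump**, with $\alpha=1$. The upper bound follows from $\|S_\theta\varphi-\varphi\|^2\le\int|S_\theta f-f|$, and the jump gives the lower bound. Examples are the uniform, exponential and Pareto laws.
- **Compact support with $\|S_\theta\varphi-\varphi\|^2\asymp|\theta|^\alpha$**, however irregular the density is.

Under (4.1) one has $b_n\asymp n^{-1/(1+\alpha)}$. For $p>0$, formula (A.1) below gives
$$J_n(\delta)\asymp n\delta^{1+\alpha p}+n\delta^\alpha\int_\delta^{b_n}y^{-\alpha(1-p)}dy\qquad(\delta\le b_n).$$
Solving $J_n(\delta)=1$ gives the following result.

**Corollary.** *Under (4.1), the algorithm locates jumps at the minimax rate $1/n$. For $0<p<1$ it attains the minimax rate*
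$$\delta_n(p)\asymp\begin{cases}n^{-1/(1+\alpha p)},&p<1-1/\alpha,\\(n\log n)^{-1/\alpha},&p=1-1/\alpha,\\n^{-(2-p)/(1+\alpha)},&p>1-1/\alpha.\end{cases}$$

The first experiment in [13] has $p=0.3$ and uniform errors. There our algorithm has error of order $n^{-0.85}$. Under Gaussian errors the same algorithm gives $n^{-0.625}$. Both orders are optimal.

We claim no optimality outside the classes $\mathcal F(A,\kappa)$, but a simple safeguard retains consistency there. Run the algorithm a second time after adding independent standard normal variables to the data. Keep the first output if the two runs agree in number and types and their locations agree within $n^{-1/3}$. Otherwise use the second output.

The perturbed errors always have finite Fisher information, so Theorem 1 applies to the second run. For arbitrary independent, identically distributed errors, the safeguarded output thus has the correct number and types, and location errors at most $2n^{-1/3}$, with probability tending to one. If $f\in\mathcal F(A,\kappa)$, the first output is kept except with probability $2e^{-c\log^2n}$, so the optimal rate is preserved.

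## 5. SIGNALS WITH A SMOOTHER REGULAR PART

Fix $1<\beta\le2$ and $0<p<1$. Constants may now depend on both. Let $\mathcal S_\beta$ consist of the signals $g(x)+(x-t)_+^p$ with
$$\tfrac13\le t\le\tfrac23,\qquad|g|,|g'|\le1,\qquad|g'(x)-g'(x')|\le|x-x'|^{\beta-1}.$$
For a sufficiently large absolute constant $A$, let $\mathcal F_1$ consist of the $f\in\mathcal F(A,1)$ with $H(\theta)\ge\theta/A$ on $[0,1]$. On this class $H(\theta)\asymp\theta$ uniformly for $0\le\theta\le1$. Put
$$\gamma_0=\frac{1+\beta-p}{1+\beta},\qquad\gamma_1=\frac{(1+\beta-p)(3+2p)}{3(1+\beta)+p(1+3\beta)}.$$
These exponents coincide at $\beta=1$, and $\gamma_1<\gamma_0$ for $\beta>1$.

**Theorem 4.** (a) *If $f\in\mathcal F_1$ is known, there is an estimator whose error is at most $Kn^{-\gamma_0}\log n$ with probability tending to one, uniformly over $f\in\mathcal F_1$ and $s\in\mathcal S_\beta$.*

(b) *For large $n$ and any estimator $\tilde t$ that does not depend on $f$, there are $f\in\mathcal F_1$ and $s\in\mathcal S_\beta$, possibly depending on $n$, such that*
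$$P\{|\tilde t-t|\ge cn^{-\gamma_1}\}\ge\tfrac13.$$

*Proof.* (a) Put $r=n^{-1/(1+\beta)}$. For each design point $y$, apply (2.7) with zero penalty to the observations in $[y-r,y+r]$ and the arrays $(S_{v(x_i)}\varphi)_i$, where
$$v(x)=\nu+\nu'x+(x-t')_+^p,\qquad|\nu|,|\nu'|\le3,\quad|t'-y|\le r/50,$$
and $\nu,\nu',t'$ are multiples of $n^{-\lceil1/p\rceil}$. There are at most $n^K$ candidates.

If $|y-t|\le r/100$, one candidate is within $Kr^\beta$ of $s$ on the window, and so has $D\le Knr^{1+\beta}=K$. Apply Lemma 2 and a union bound. With probability tending to one, the selected function satisfies
$$\sum_{|x_i-y|\le r}|\hat v(x_i)-s(x_i)|\le KD(\hat v)\le K\log n$$
for all such $y$. By Theorem 1 and $b_n\asymp n^{-1/2}$, the design point nearest to $\hat t_1$ is such a $y$ with probability tending to one. We report the $t'$ selected there.

Every subinterval of length $r/10$ of this window contains a point where $|\hat v-s|\le Kr^\beta\log n$. Also, $g$ is affine on the window up to $O(r^\beta)$. Two such points, in $[y-r,y-0.9r]$ and $[y-0.2r,y-0.1r]$, show that the affine parts of $\hat v$ and $s$ agree within $Kr^\beta\log n$ throughout the window. A third point, in $[y+0.9r,y+r]$, then gives $|t'-t|r^{p-1}\le Kr^\beta\log n$, as required.

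(b) Let $m\ge4$ be an integer. Let $f_0$ be the density whose square root is constant on $[0,1]$, zero outside $[-1/m,1+1/m]$, continuous, and linear on the two remaining intervals. Its modulus satisfies

$$H_0(\theta)\le K\min(\theta,m\theta^2)\le Km^p\theta^{1+p}\qquad(\theta\ge0).\tag{5.1}$$

Let $h_j$ equal $1$ and $-1$ on the two halves of $((j-1)/m,j/m]$, and zero elsewhere. For $\sigma\in\{-1,1\}^m$, put
$$f_\sigma=f_0\Big(1+m^{-1/2}\sum_{j=1}^m\sigma_jh_j\Big).$$

We first check that $f_\sigma\in\mathcal F_1$. The step function $\sqrt{f_\sigma}-\sqrt{f_0}$ has height $O(m^{-1/2})$ and total variation $O(m^{1/2})$. Together with (5.1), this gives the upper bound in (4.1) with $\alpha=1$. For the lower bound when $|\theta|\le1/(2m)$, each of the $m$ midpoint jumps contributes at least $c|\theta|/m$. When $1/(2m)\le|\theta|\le1$, the shift uncovers an end of the support of mass at least $c|\theta|$. All these constants are absolute.

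Take the signals (3.4), and let $I=\{i:t<x_i<t+r\}$, where $r\ge1/n$. Let $P$ be the law of the errors when $\sigma$ is uniform and, given $\sigma$, they are independent with density $f_\sigma$. Obtain $Q$ from $P$ by replacing the errors indexed by $I$ with fresh independent errors of density $f_0$.

Order the indices so that those in $I$ come last. Under $P$, the conditional density of an error given the preceding ones is $f_0(1+m^{-1/2}\sum_j\bar\sigma_jh_j)$, where $\bar\sigma_j$ is the conditional mean of $\sigma_j$. Its Kullback–Leibler divergence from $f_0$ is at most its $\chi^2$ divergence, which is at most $m^{-2}\sum_j\bar\sigma_j^2$.

Conditioning also on the other signs can only increase $E\bar\sigma_j^2$. Given those signs, let $q_\pm$ be the joint densities of the preceding errors for $\sigma_j=\pm1$. The mean square of the conditional mean is then
$$\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le\frac{Kn}{m^2}.$$
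The chain rule and Pinsker's inequality give

$$\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)\le Kn^2r/m^3.\tag{5.2}$$

Under $Q$, the data laws for $s_0$ and $s_1$ differ only in the independent coordinates indexed by $I$. Choose $t$ by averaging, as in Theorem 3. By (5.1) and (A.1), their squared total variation distance is at most

$$Knm^p\int_0^r(\delta y^{p-1})^{1+p}dy\le Knm^p\delta^{1+p}r^{p^2}.\tag{5.3}$$

Now choose
$$r=n^{-\gamma_1/(1+\beta-p)},\qquad\delta=\lambda r^{1+\beta-p}=\lambda n^{-\gamma_1},\qquad m=\lceil(n^2r)^{1/3}/\lambda\rceil.$$
The bounds (5.2) and (5.3) become $K\lambda^3$ and $K\lambda$. By (3.5), $|g^{(l)}|\le K\lambda r^{\beta-l}$ for $l=0,1,2$. Hence both signals belong to $\mathcal S_\beta$ when $\lambda$ is a small constant. By the triangle inequality, their data laws under $P$ are within $\frac13$ in total variation for small $\lambda$. The two-point bound holds for the average over $\sigma$, and therefore for some $\sigma$. ∎

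## APPENDIX

*Proof of Lemma 1.* (a) Translations are isometries of $L^2$ and act continuously on it. This gives continuity, subadditivity and $H(M\theta)\le\lceil M\rceil^2H(\theta)$. Monotonicity and $H\le2$ are immediate.

For $|\theta|\ge2A$, condition (2.4) gives $\int_{-A}^A(S_\theta\varphi)^2\le\frac14$, and hence $\|S_\theta\varphi-\varphi\|_w\ge c$. For $1\le|\theta|\le2A$, choose an integer $k\le2A+1$ with $2A\le k|\theta|\le4A$. Then
$$c\le\|S_{k\theta}\varphi-\varphi\|_w\le ke^{2A}\|S_\theta\varphi-\varphi\|_w.$$
This proves the weighted bound for $|\theta|\ge1$ and also $H(1)\ge c$. It follows that $c\theta^2\le H(\theta)\le2A\theta^\kappa$ on $[0,1]$, which gives the bounds for $b_n$.

(b) For $p=0$ we have $J_n(\delta)=n\delta H(1)$ when $\delta\le b_n$. For $p>0$, the inequalities $pz\le1-(1-z)^p\le z$ on $[0,1]$ give

$$p\,y^{p-1}\min(y,\delta)\le\Delta_\delta(y)\le y^{p-1}\min(y,\delta)\qquad(y>0).\tag{A.1}$$

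For $y\ge\sqrt\lambda\,\delta$ we thus have $\Delta_{\lambda\delta}\le C\sqrt\lambda\,\Delta_\delta$, and so $H(\Delta_{\lambda\delta})\le K\lambda^{\kappa/2}H(\Delta_\delta)$. The remaining part of $J_n(\lambda\delta)$ is at most
$$n\int_0^{\sqrt\lambda\delta}H(y^p)\,dy\le n\sqrt\lambda\int_0^\delta H(y^p)\,dy\le\sqrt\lambda\,J_n(\delta).$$
This proves the growth inequality. For $\delta=Cb_n^{2-p}$, (A.1) gives $\Delta_\delta\ge b_n$ on $[b_n/2,b_n]$, so $J_n(\delta)\ge\frac12$. The growth inequality and continuity now show that $\delta_n$ exists and is at most $Kb_n^{2-p}$. The last assertion follows from (a).

(c) The function $H(\Delta_\delta(y))$ is nondecreasing up to $y=\delta$ and nonincreasing afterwards, with maximum $H(\delta^p)$. The sum therefore differs from $\frac n2\int_0^LH(\Delta_\delta)$ by at most $2H(\delta^p)$. For $2\delta\le L_1\le L_2$, its integral over $[L_1,L_2]$ is at most $2L_2/L_1$ times its integral over $[L_1/2,L_1]$. Hence the integrals over $[0,L]$ and $[0,b_n]$ are comparable. ∎

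*Proof of Lemma 2.* For numbers $z,a,a'\ge0$, put
$$\psi=\frac{a'-a}{a'+a},\qquad\bar a=\frac{a+a'}2,\qquad X=z-a,\qquad X'=z-a'.$$
Then $|\psi|\le1$, $\bar a\psi=(X-X')/2$ and $z-\bar a=(X+X')/2$. Consequently
$$\begin{aligned}z^2\psi-\tfrac14(a'^2-a^2)&=2\bar a\psi(z-\bar a)+\psi(z-\bar a)^2\\&\le\tfrac12(X^2-X'^2)+\tfrac14(X+X')^2\le\tfrac54X^2-\tfrac18X'^2.\end{aligned}$$
Also $|z\psi|\le|\bar a\psi|+|z-\bar a|=\max(|X|,|X'|)$.

Apply these inequalities pointwise with $z=S_{s(x_i)}\varphi$, the square root of the density of $u_i$. Use independence, $w^2\le w$, and $e^x\le1+x+x^2$ for $|x|\le1$. The result is
$$\log Ee^{U(a,a')}\le\frac{\frac54D(a)-\frac18D(a')}{16}+\frac{D(a)+D(a')}{256}=\frac{21D(a)-D(a')}{256}.$$

Let $Z=\sum_a\exp\{U(a^0,a)-\ell(a)+D(a)/512\}$. Since $U$ is antisymmetric,
$$\frac{D(\hat a)}{512}-\log Z-\ell(a^0)\le\ell(\hat a)+U(\hat a,a^0)-\ell(a^0)\le\Upsilon(\hat a)\le\Upsilon(a^0)\le\ell(a^0)+\log Z.$$
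Thus $e^{D(\hat a)/1024}\le e^{\ell(a^0)}Z$. Taking expectations proves the lemma. ∎

*Proof of Lemma 3.* The number of increment vectors allowed in $G_m$ is at most $e^{4m}(\sum_{k\in\mathbb Z}e^{-|k|})^m\le e^{5m}$. Hence $\log|G_m|\le Km$. Since $\sum_{|l|\le m^{1/4}}m_l\le Km$, we obtain
$$\log|\Phi_m|\le Km,\qquad\log|\Sigma_m|\le K(m+\log^2n).$$
Take $m=\lceil1/b_n\rceil\le n$. Its penalty is at most $K/b_n$.

To approximate $g$, take $q=\lfloor m/C\rfloor$ and $k_j=\lfloor qg(j/m)\rfloor$. The increments are at most $2$, so this defines a member of $G_m$. Adding the rounded singular terms gives $\tilde s\in\Sigma_m$ with $|\tilde s(x_i)-s(x_i)|\le Kb_n$.

To approximate $\varphi$, fix $|l|\le m^{1/4}$ and divide $(l,l+1]$ into $m_l$ equal cells $B_j$. Let $\bar\varphi_j$ be the cell averages, and put $H_l=H(1/m_l)$. Jensen's inequality gives $\sum_j(\bar\varphi_{j+1}-\bar\varphi_j)^2\le m_lH_l$, so
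$$\sum_j|\bar\varphi_{j+1}-\bar\varphi_j|\le m_l\sqrt{H_l}.$$
Moreover,
$$\sum_j\int_{B_j}(\varphi-\bar\varphi_j)^2=\frac{m_l}2\sum_j\iint_{B_j^2}(\varphi(y)-\varphi(y'))^2\,dy\,dy'\le H_l.$$

Take $q=\lceil H_l^{-1/2}\rceil$ and $k_j=\lfloor q\bar\varphi_j\rfloor$. Since $m_l\ge\sqrt m/2$ is large, $q\le Km_l\le m_l^2$. Also $k_1\le q\sqrt{m_l}$ and $\sum|k_{j+1}-k_j|\le(2+\sqrt2)m_l$. We thus obtain a member of $G_{m_l}$ with squared error at most $4H_l$.

Averaging and rounding down do not increase the norm, so these pieces form a function $\phi\in\Phi_m$. It satisfies
$$\|\phi-\varphi\|_w^2\le K\sum_le^{-|l|}(1+l^2)^2H(1/m)+e^{1-m^{1/4}}\le KH(b_n).$$

The array built from $\phi$ and $\tilde s$ has $D\le KnH(b_n)=K/b_n$. The penalties satisfy $\sum e^{-\ell}\le1$. By Lemma 2 and Markov's inequality, $D(\hat a)\le K/b_n$ with probability at least $1-e^{-1/b_n}$.

On this event, some term of $D(\hat a)$ is at most $KH(b_n)$. Shifting it by the bounded amount $-s(x_i)$ gives $\|S_{-\mu}\hat\varphi-\varphi\|_w^2\le KH(b_n)$ for some real $\mu$. By (2.4), the measure $(S_{-\mu}\hat\varphi)^2dy$ has mass greater than $\frac12$ on $[-A,A]$. Its total mass is at most $1$, so its median $-\mu$ lies in $[-A,A]$. Therefore

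$$\|S_\theta\hat\varphi-S_{\theta+\mu}\varphi\|_w^2\le Ke^{|\theta|}H(b_n)\qquad\text{for all }\theta.\tag{A.2}$$

The triangle inequality and Lemma 1(a) now give $\hat H\approx H$.

Next put $y=\theta+\mu-s(x_i)$. We have $\|S_{\theta+\mu}\varphi-S_{s(x_i)}\varphi\|_w^2\asymp H(y)$. If $|y|\le1$, then $|\theta|\le K$ and the error in (A.2) is at most $KH(b_n)$. If $|y|>1$ and $|\theta|\le2\Lambda$, that error is at most $Ke^{2\Lambda}n^{-c}=o(1)$, while $H(y)\ge c$. This proves the displayed assertion of the lemma.

Finally, by (2.3) and $\hat H\approx H$, a large constant $M$ gives $\hat H(\theta)\ge H(b_n)$ for $Mb_n\le\theta\le1$. Hence $b\le Mb_n+1/n$. If $b\le b_n$, then $1\le nb\hat H(b)\le Kb/b_n$. Thus $b\asymp b_n$. ∎

*Proof of Lemma 4.* For $b_n\le\eta\le1$, the number of $i\in I_j$ with $|v(x_i)-v_0(x_i)|>\eta$ is at most
$$R/H(\eta)\le AR(b_n/\eta)^\kappa nb_n.$$
If $b/\log n\le r\le b$, a subinterval of $W_j$ of length $r/10$ contains at least $nr/40$ even design points. It therefore contains a point, which we call good, where

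$$|v-v_0|\le\eta(r):=Kb(Rb/r)^{1/\kappa}.\tag{A.3}$$

After centering and dividing distances by $r$, we shall use good points $z_1,\dots,z_5$ in the intervals
$$[-1,-0.9],\quad[-0.2,-0.1],\quad[0.1,0.2],\quad[0.5,0.6],\quad[0.9,1].$$

(a) Take $r=b/\log n$. Let $v_*$, with parameters $t_*,d_*,p_*$, be one of $v,v_0$ whose singular point is within $2b$ of $jb$. If the assertion fails, the other template is convex or concave on $[t_*-r,t_*+r]\subset W_j$.

Affine changes of both coordinates turn $v_*$ into $z_+^{p_*}$ on $[-1,1]$. The tolerance (A.3) becomes
$$\frac{\eta(r)}{|d_*|r^{p_*}}\le b^{1/\Lambda}\log^Kn=o(1/\Lambda).$$
At $z_2$, the function $z_+^{p_*}$ lies at least $c$ below its chord between $z_1$ and $z_5$. So the other function is not concave. If $p_*>0$, then at $z_4$ it lies at least $cp_*(1-p_*)\ge c/\Lambda$ above its chord between $z_3$ and $z_5$. If $p_*=0$, then at $z_3$ it lies at least $c$ above its chord between $z_1$ and $z_5$. So the other function is not convex either, a contradiction.

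(b) Take $r=b$ and $\eta=KR^{1/\kappa}b$. Put $z=(x-t_0)/b$ and $\tau=(t-t_0)/b$. By (a), $|\tau|\le1/\log n$.

Suppose one of the two templates has a positive exponent. On its nonconstant side, its values at the good points with $|z|\in[0.1,0.2]$ and $|z|\in[0.9,1]$ differ by at least $c\Lambda^{-2}b^{1-1/\Lambda}>2\eta$. The other template cannot be constant there. Hence either both exponents vanish, or both are positive and the types agree. By reflection we may assume the type is "+". The point $z_1$ gives $|\nu-\nu_0|\le\eta$.

If $p_0=0$, the point $z_5$ gives $|d-d_0|\le2\eta$.

If $p_0>0$, put $a=db^p/(d_0b^{p_0})$ and $\epsilon=\eta b^{-p_0}\le n^{-c}$. At $z_3,z_4,z_5$ we have $|a(z-\tau)^p-z^{p_0}|\le K\epsilon$. Thus $a>0$, and taking logarithms gives
$$\log a+(p-p_0)\log z-p\tau/z=O(\epsilon+p\tau^2)$$
at these three points. By Rolle's theorem, a nontrivial combination of $1,\log z,1/z$ has at most two positive zeros. The matrix of this system is therefore invertible, and by compactness its inverse is bounded. Since $\tau=o(1)$, the term $p\tau^2$ can be absorbed, and we obtain
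$$|\log a|+|p-p_0|+p|\tau|\le K\epsilon.$$
As $\log(d/d_0)=\log a-(p-p_0)\log b$, this proves the bounds for $p$ and $d$.

Put $F_0=1$, $F_1(y)=y_+^{p_0}$ and $F_2(y)=y_+^{p_0}\log y$, with $F_2=0$ for $y\le0$. For $p_0>0$, Taylor's formula gives
$$ay_+^p=F_1(y)+(\log a)F_1(y)+(p-p_0)F_2(y)+O(\epsilon^2)\qquad(|y|\le6).$$
Since $b^{p_0}\epsilon^2=\eta\epsilon=o(b)$, we have on $W_j$

$$v(x)=\nu_0+d_0(x-t)_+^{p_0}+b\sum_{l=0}^2\omega_lF_l\Big(\frac{x-t}b\Big)+o(b),\qquad|\omega_l|\le KR^{1/\kappa}.\tag{A.4}$$

For $p_0=0$ the same formula holds with $\omega_2=0$ and no remainder.

Let $\delta=|t-t_0|$, and use (2.6) with exponent $p_0$. By (A.4),
$$\Delta_\delta(x-\min(t,t_0))\le K|v(x)-v_0(x)|+K\eta.$$
Apply $H$ and sum over $I_j$. Lemma 1(a) and (c) give
$$J_n(\delta)\le KR+KnbH(\eta)+K\le KR^{2/\kappa}.$$
If $\delta>\delta_n$, Lemma 1(b) gives $1\le K(\delta_n/\delta)^{\kappa/2}J_n(\delta)$. In either case $\delta\le KR^{4/\kappa^2}\delta_n$.

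It remains to count. Fix a small $\zeta>0$, and divide the range of each $\omega_l$ into intervals of length $\zeta$. Divide the range of $t$ into intervals of length $\zeta\delta_n$ if $p_0>0$, and into the intervals $[x_i,x_{i+1})$ if $p_0=0$. This produces at most $K\zeta^{-4}R^K$ boxes.

Let $v,v'$ belong to the same box. If $p_0=0$, they differ by at most $2\zeta b$ at the design points. If $p_0>0$, the $F_l$ are uniformly Hölder continuous on $[-6,6]$, and $\delta_n/b\le Kn^{-c}$. Hence (A.4) gives, for large $n$,
$$|v(x)-v'(x)|\le C\Delta_{\zeta\delta_n}(x-\min(t,t'))+K\zeta b.$$
In this case $H(\delta_n^{p_0})=o(1)$. In both cases, (2.3) and Lemma 1 therefore yield
$$\rho(v,v')\le K\zeta^{\kappa/2}+o(1).$$
For a small enough constant $\zeta$, this is less than the separation of $V_j$ obtained from (3.1). Each box thus contains at most one member of $V_j$. ∎
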